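\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{The Secure GDoF Region of the Balanced Multiple-Access Relay
Wiretap Channel with Generic Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much secrecy does a trusted relay add by listening, beyond what it adds
by jamming? We answer this question at high signal-to-noise ratio (SNR) for
the Gaussian multiple-access relay wiretap channel with any number of users
and full-duplex relays. The channel is assumed to be balanced: all
transmitters reach the legitimate receiver with one SNR exponent and the
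wiretapper with another. The links over which they overhear each other may
have any topology and any exponents, provided that the exponents entering
each node differ by rational numbers. First, for almost all gains, we
determine the secure generalized degrees of freedom (GDoF) region. It is an
explicit polytope, and it depends on the overhearing links only through the
strongest link leaving each node. Second, we specialize to $K$ users and one
relay that hears them with exponent $r$. If the receiver and the wiretapper
have exponent $1$, the secure sum GDoF is
$\min\{1,K^{2}\max\{1,r\}/(K^{2}+1)\}$, so an excess exponent of $1/K^{2}$
at the relay removes the sum-GDoF cost of secrecy. Finally, for two users,
one relay and equal exponents, we find the secrecy capacity region within a
gain-dependent constant for all gains outside explicit hypersurfaces.
\end{abstract}

\section{Introduction}\label{secI}

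Wyner \cite{Wy} and Csisz\'ar and K\"orner \cite{CK} determined how fast one
transmitter can communicate while a wiretapper learns almost nothing. When
there are several transmitters, they can protect one another in two ways.
They can jam the wiretapper, and they can forward what they overhear.
Earlier work on these two kinds of help falls into the following groups.

\begin{itemize}
\item For transmitters that do not hear each other, Tekin and Yener
\cite{TY} gave achievable regions for the multiple-access wiretap channel
(MAC-WT) and introduced cooperative jamming.
\begin{itemize}
\item For links of equal strength and almost all gains, Xie and Ulukus
\cite{XU1,XU2} found the secure degrees of freedom region. With $T$
transmitters it is given by $d_k\le (T-1)(1-\sum_j d_j)$ for every $k$.
\item For two transmitters with unequal links, Fritschek and Wunder
\cite{FW} gave bounds that meet in some parameter ranges. Chen and Geng
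\cite{CG} found the secure generalized degrees of freedom (GDoF) of the
symmetric wiretap channel with a helper.
\end{itemize}

\item For cooperation over the wireless medium, Lai and El Gamal \cite{LG}
developed decode-forward (DF), noise-forward (NF) and compress-forward
strategies for one user and one relay. Tang et al.\ \cite{TLSP} gave
achievable regions for two users who overhear each other. Kim and Poor
\cite{KP} studied the secure degrees of freedom of single-user relaying with
half-duplex feedback.

\item For cooperation over separate noiseless links, Awan et al.\ \cite{AZV}
studied conferencing encoders. Lee, Zhao and Khisti \cite{LZK} found the
secure degrees of freedom of the diamond-wiretap channel. In their scheme,
relays that have been given common noise cancel it at the receiver and align
messages with it at the wiretapper.
\end{itemize}

Dai and Ma \cite{DM} introduced the multiple-access relay wiretap channel
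(MARC-WT) in order to learn what a trusted relay adds to the MAC-WT. They
compared the three relaying strategies numerically as the noise level of the
relay varies, and their inner and outer bounds do not meet. All gains in
their Gaussian model equal one, so the receiver and the wiretapper see noisy
copies of the same sum. With general gains the relay can change the pre-log
of the secrecy rates. The works above do not say when listening does so in a
multiple-access channel, by how much, or with which strategy.

In this paper we settle these questions for \emph{balanced} channels, in
which all transmitters have a common SNR exponent at the receiver and
another common exponent at the wiretapper. Nodes are full duplex, the gains
are fixed and known to all, and secrecy is in the weak sense of \cite{DM}.

First, we give matching inner and outer bounds on the secure GDoF region for
any number of users and relays and any graph of overhearing links. The outer
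bound holds at finite SNR for all nonzero gains. The inner bound holds for
almost all gains, when the exponents entering each node differ by rational
numbers. The region depends only on how well each node is heard by its best
listener. It does not matter who that listener is, or how many other signals
interfere there. In the optimal scheme, listeners forward mixtures of
signals without separating them. Each sender then cancels its own part of
the mixture, at the receiver if it is jamming and at the wiretapper if it is
a message.

Second, we evaluate the result for $K$ users and one relay that hears them
with a common exponent. For $K\ge2$, and a wiretapper with positive
exponent, listening increases the secure sum GDoF exactly when the relay's
exponent exceeds the smaller of the receiver's and the wiretapper's.

Finally, for two users and one relay at equal exponents, we show that
amplify-forward with Gaussian codebooks is optimal within a gain-dependent
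constant, under an explicit algebraic condition on the gains. No Diophantine
condition is needed.

Several tools come from earlier work. Aligned jamming, and the two entropy
estimates that underlie our converse, are due to \cite{XU1} for independent
inputs. Aligning messages with noise that is nulled at the receiver is from
\cite{LZK}, and neutralizing leakage through a relay appears in \cite{HJG}.
The layered model follows \cite{ADT}. The passage to the Gaussian channel
uses real interference alignment \cite{MGMK}, with relays decoding the
coefficients of monomials as in \cite{NW,SA}. The converse uses Wilson's
layered coupling \cite{Wi}. Without secrecy, it is known that relays and
cooperation do not increase the degrees of freedom of fully connected
networks with links of equal strength \cite{CJ}. We claim no novelty for the
case of one user, one relay and equal exponents, where the answer is $1/2$.

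Throughout, logarithms are to base 2 and $x^{+}=\max\{x,0\}$. We write
$X^{n}=(X(1),\dots,X(n))$. For a tuple indexed by nodes, $W_S$ is the part
indexed by $S$, and $W_{-j}$ omits node $j$. For rates, $R(S)=\sum_{k\in S}R_k$
and $R_\Sigma$ is the sum over all users; likewise for $d$.

Section \ref{secII} states the model and the general bounds. Section
\ref{secIII} treats a single relay, and Section \ref{secIV} concludes. The
longer proofs are in the appendices.

\section{Gaussian MARC-WT with several users and relays}\label{secII}

\subsection{Inner bound on the secure GDoF region}

There are $T\ge2$ transmitting nodes. Those in a nonempty set $\K$ are users
and the others are relays. A set $\E$ of ordered pairs $(i,j)$, $i\ne j$,
specifies that node $i$ overhears node $j$. Put $Q=\sqrt P$, where $P\ge1$.
In each channel use, the legitimate receiver, the wiretapper and node $i$
observe, respectively,
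\begin{align}
Y&=Q^{b}\sum_{j=1}^{T}h_jX_j+N_Y,\qquad
Z=Q^{e}\sum_{j=1}^{T}g_jX_j+N_Z,\nonumber\\
Y_i&=\sum_{j:(i,j)\in\E}Q^{r_{ij}}f_{ij}X_j+N_i.\label{model}
\end{align}
The noises are i.i.d.\ $\mathcal N(0,1)$. The gains $h_j,g_j,f_{ij}$ are
nonzero real constants, and the exponents satisfy $b>0$, $e\ge0$ and
$r_{ij}>0$.

\begin{definition}(\textbf{Encoders})
User $k$ has a message $W_k$, uniform on a set of size $2^{nR_k}$. For a
relay, $W_j$ is constant. Node $j$ has private randomness $\Omega_j$, and all
$W_j$ and $\Omega_j$ are independent. The input $X_j(t)$ is a function of
$(W_j,\Omega_j,Y_j^{t-1})$, and $\frac1n\sum_t E[X_j(t)^2]\le1$.
\end{definition}

\begin{definition}(\textbf{Secrecy capacity region})
A rate tuple is achievable if there are codes for which, as $n\to\infty$,
the receiver recovers $W=W_{\K}$ from $Y^n$ with vanishing error probability
and $\frac1nI(W;Z^n)\to0$. The closure of the set of achievable tuples is
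$\mathcal C(P)$.
\end{definition}

\begin{definition}(\textbf{Secure GDoF region})
The secure GDoF region is the closure of the set of limits
$d=\lim_{P\to\infty}R(P)/\log Q$, where $R(P)\in\mathcal C(P)$.
\end{definition}

Let $r_j=\max\{r_{ij}:(i,j)\in\E\}$ be the exponent of the strongest link
leaving node $j$, with $r_j=0$ if nobody overhears $j$. Define
\begin{equation}\label{params}
a=\min\bigl\{e,\max\{b,\min_j r_j\}\bigr\},\qquad
B=\sum_{j=1}^{T}(r_j-b)^{+},\qquad
m_k=\min\bigl\{b,\max\{a,r_k\}\bigr\}.
\end{equation}
Here $a$ is the exponent left to the wiretapper after one node has added as
much noise as no legitimate terminal can notice. It equals $\min\{e,b\}$
unless every node is overheard with an exponent above $b$.

Let $\D$ be the set of nonnegative $d=(d_k)_{k\in\K}$ such that
$d_\Sigma\le b$ and, for every nonempty $S\subseteq\K$,
\begin{equation}\label{region}
d(S)\le\sum_{k\in S}\bigl[(T-1)(b-d_\Sigma)+B+m_k-a\bigr]
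+b-\min_{k\in S}m_k .
\end{equation}

\begin{theorem}\label{T1}
\textbf{(Inner bound)} Suppose that, for each node $i$, the exponents
$r_{ij}$ of the links entering $i$ differ from one another by rational
numbers. Then, for Lebesgue-almost all gains, the secure GDoF region of
(\ref{model}) contains $\D$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appA}.
\end{IEEEproof}

\begin{remark}
The hypothesis holds if all $r_{ij}$ are rational. It also holds if $r_{ij}$
depends only on $i$, that is, if each listener simply has its own noise
level. The terms of (\ref{region}) have the following meaning when $a\le b$.
\begin{itemize}
\item All nodes jam in the $b-d_\Sigma$ dimensions that the receiver does not
need. Each user hides symbols under the jamming of the other $T-1$ nodes, as
in \cite{XU1}.
\item Node $j$ sends $(r_j-b)^{+}$ jamming symbols below the receiver's noise
level. A listener forwards them at full power, and node $j$ cancels them at
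the receiver. Each one survives at the wiretapper and hides one symbol of
\emph{every} user. This gives the term $B$.
\item The $b-a$ signal levels that only the wiretapper misses are secure, but
without listeners the users must share them. Users may collide on levels at
which they are overheard. A listener forwards the mixture, and the senders
cancel it at the wiretapper, so the receiver obtains new equations in secret.
This gives $m_k-a$ to each user. The last term of (\ref{region}) counts the
levels that must still be shared.
\end{itemize}
\end{remark}

\subsection{Outer bound on the secrecy capacity region}

\begin{theorem}\label{T2}
\textbf{(Outer bound)} For all nonzero gains there is a constant $c$,
independent of $P$ and of the exponents, such that every
$R\in\mathcal C(P)$ satisfies $R_\Sigma\le b\log Q+c$ and, for every nonempty
$S\subseteq\K$,
\begin{equation}\label{outer}
R(S)\le\sum_{k\in S}\bigl[(T-1)(b\log Q-R_\Sigma)+(B+m_k-a)\log Q\bigr]
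+\bigl(b-\min_{k\in S}m_k\bigr)\log Q+c .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

Dividing (\ref{outer}) by $\log Q$ and combining the two theorems gives the
main result.

\begin{theorem}\label{T3}
\textbf{(Secure GDoF region)} If the exponents entering each node differ by
rational numbers, then for almost all gains the secure GDoF region of the
balanced channel (\ref{model}) equals $\D$.
\end{theorem}

\begin{remark}
Under the hypotheses of Theorem \ref{T3}, we have the following.
\begin{itemize}
\item Deleting every overhearing link except one strongest link out of each
node leaves the region unchanged.
\item If $r_j\le\min\{b,e\}$ for all $j$, the region is the same as when
nobody listens. For $b=e=1$ it is then the region of \cite{XU2}.
\item The region is the whole simplex $d_\Sigma\le b$, as without a
wiretapper, if and only if $B\ge a$. To see this, substitute a vertex of the
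simplex into (\ref{region}).
\item Users may be listeners too, so the theorem includes the balanced
MAC-WT with generalized feedback, for any number of users.
\end{itemize}
\end{remark}

\section{Gaussian MARC-WT with a single relay}\label{secIII}

We now take the topology of \cite{DM} with $K$ users. The users hear nothing,
and node $K+1$ is a relay that observes
\begin{equation}\label{single}
Y_{K+1}=Q^{r}\sum_{k=1}^{K}f_kX_k+N_{K+1}.
\end{equation}
We normalize $b=1$ and let $r=0$ stand for a deaf relay. The three exponents
$1,e,r$ play the role of the three noise levels in \cite{DM}.

\subsection{Capacity results}

\begin{theorem}\label{T4}
Let $e,r\ge0$ be real and $a=\min\{e,1\}$. For almost all gains, the secure
sum GDoF of the balanced $K$-user channel with the relay (\ref{single}) is
\begin{equation}\label{sum}
1-\frac{\bigl[\,a-(K-1)(\min\{r,1\}-a)^{+}-K^{2}(r-1)^{+}\bigr]^{+}}{K^{2}+1}.
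\end{equation}
\end{theorem}
\begin{IEEEproof}
Theorem \ref{T3} applies with $T=K+1$, $r_{K+1}=0$, $B=K(r-1)^{+}$ and
$m_k=a+\gamma$, where $\gamma=(\min\{r,1\}-a)^{+}$. The region is convex and
symmetric, so the sum is largest at a point with equal coordinates. Dividing
(\ref{region}) by $|S|$ shows that $S=\K$ is then the tightest choice. It
gives
\[
d_\Sigma\le K\bigl[K(1-d_\Sigma)+K(r-1)^{+}+\gamma\bigr]+1-a-\gamma .
\]
Together with $d_\Sigma\le1$, this is (\ref{sum}).
\end{IEEEproof}

At $r=1\le e$, listening does not enlarge the GDoF region. For two users it
has another benefit: it replaces the unspecified null set of gains by an
explicit one, and the $o(\log P)$ error by a constant.

\begin{theorem}\label{T5}
Let $K=2$, $b=r=1$ and $e\ge1$. Suppose that all gains are nonzero and that
the four numbers
\begin{equation}\label{distinct}
h_3f_1/h_1,\quad h_3f_2/h_2,\quad g_3f_1/g_1,\quad g_3f_2/g_2
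\end{equation}
are distinct. Then the Hausdorff distance between $\mathcal C(P)$ and
\[
\{(R_1,R_2):R_1,R_2\ge0,\ 3R_1+2R_2\le\log P,\ 2R_1+3R_2\le\log P\}
\]
is bounded by a constant that depends only on the gains.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appC}.
\end{IEEEproof}

\subsection{Numerical Examples and Discussions}

As $r$ grows, (\ref{sum}) passes through up to three phases before it reaches
$1$. For $r\le a$ it is constant. For $a<r<1$ it has slope
$(K-1)/(K^{2}+1)$, a gain that a single user does not have. For $r>1$ it has
slope $K^{2}/(K^{2}+1)$. In this last phase one extra dimension at the relay
carries a mixture of $K$ jamming symbols, and each of them hides $K$ message
symbols. Table \ref{tab} lists values for two users.

\begin{table}[htb]
\centering
\caption{Secure sum GDoF for two users, one relay and almost all gains}
\label{tab}
\begin{tabular}{c|cccccc}
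 & deaf & $r=1/2$ & $r=3/4$ & $r=1$ & $r=9/8$ & $r=5/4$\\ \hline
$e=1/4$ & 0.95 & 1 & 1 & 1 & 1 & 1\\
$e=1/2$ & 0.90 & 0.90 & 0.95 & 1 & 1 & 1\\
$e=3/4$ & 0.85 & 0.85 & 0.85 & 0.90 & 1 & 1\\
$e\ge1$ & 0.80 & 0.80 & 0.80 & 0.80 & 0.90 & 1
\end{tabular}
\end{table}

Consider $e=1/4$ and $r=1/2$. Any strategy in which the relay decodes both
messages, such as DF, has sum GDoF at most $1/2$. Any strategy in which it
ignores its observation, such as NF, has at most $0.95$. The optimum is $1$,
although the relay hears the users much less well than the receiver does.

\section{Conclusion}\label{secIV}

For the balanced Gaussian MARC-WT with almost all gains, and rational
exponent differences at each listener, the secure GDoF region is the polytope
(\ref{region}). Each node contributes according to how well it is overheard,
and no listener needs to decode a message. For two users and one relay at
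equal exponents, the region is determined within a constant when the numbers
(\ref{distinct}) are distinct. We have not treated transmitters with
different exponents at the receiver or at the wiretapper. Theorem \ref{T1}
also says nothing about special gains, such as the unit gains of \cite{DM}.

\appendices

\section{Proof of Theorem \ref{T1}}\label{appA}

We construct a perfectly secure linear scheme for a layered network with
generic time-varying gains. We then simulate that network on the Gaussian
channel, whose gains are fixed.

\subsection{Preliminaries}

The first lemma is the usual binning argument.

\begin{lemma}\label{L1}
On a memoryless channel with independent inputs $V_k$, $k\in\K$, and outputs
$Y,Z$, the rates $R_k=(I(V_k;Y)-I(V_{\K};Z))^{+}$ lie in the secrecy capacity
region.
\end{lemma}
\begin{IEEEproof}
A user with $R_k=0$ sends i.i.d.\ inputs. Every other user draws an
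independent random wiretap codebook $C_k$ for the main output $Y$ and the
wiretap output $(Z,V_{-k})$. We have
$I(V_k;Z,V_{-k})=I(V_k;Z|V_{-k})\le I(V_{\K};Z)$. So at any rate below $R_k$,
the single-user analysis \cite[Ch.~22]{EK} gives vanishing average error and
$I(W_k;Z^n,V_{-k}^n|C_k)=o(n)$. By independence,
\[
I(W;Z^n|C_{\K})\le\sum_kI(W_k;Z^n|W_{-k},C_{\K})
\le\sum_kI(W_k;Z^n,V^n_{-k}|C_k)=o(n).
\]
Markov's inequality now gives good codebooks.
\end{IEEEproof}

Kleinbock and Margulis \cite[Theorem A]{KM} proved that the image of an
analytic map is extremal if its coordinates, together with $1$, are linearly
independent. Applied to monomials, this gives the next lemma, where $\|q\|$
is the largest absolute value of a coefficient of $q$.

\begin{lemma}\label{L2}
For almost every $\theta\in\mathbb R^{D}$ and every $\nu\ge1$, there is $c>0$
such that $|q(\theta)|\ge c\|q\|^{-M}$, with $M=(\nu+1)^{D}$, for all nonzero
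integer polynomials $q$ of degree at most $\nu$ in each variable.
\end{lemma}

We prove the theorem whenever the vector $\theta$ of all $D=2T+|\E|$ gains
has this property.

We may assume that the exponents are rational. Indeed, a legitimate terminal
can lower all its incoming exponents by a common amount, by scaling its
output and adding noise. Raising $e$ only strengthens the wiretapper. By the
hypothesis, arbitrarily small changes of this kind make all exponents
rational. The right side of (\ref{region}) is continuous in the exponents,
nonincreasing in $d$, and nonnegative when $d_\Sigma\le b$. Hence, for
$d\in\D$ and $\delta>0$, the tuple $((d_k-\delta)^{+})_k$ lies in the region
of all sufficiently close exponents.

Replacing $Q$ by a suitable root of $Q$ scales the exponents and $\D$ by the
same factor. So we assume that the exponents are integers. It suffices to
achieve the rational points $d\in\D$.

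Put $L_j=\max\{a,r_j\}$, and number the nodes so that $L_1\le\dots\le L_T$.
By (\ref{params}),
\begin{equation}\label{Lr}
L_j>\min\{a,b\}\quad\Longrightarrow\quad L_j=r_j .
\end{equation}
For each $j$ with $r_j>0$, fix a listener $i(j)$ with $r_{i(j)j}=r_j$.

\subsection{A linear scheme for the layered network}

A \emph{cell} $(t,l)$ consists of a time $t\le n$ and a layer
$1\le l\le L=\max\{b,L_T\}$. Layer $1$ is the most significant. Let
$h_j(t),g_j(t),f_{ij}(t)$ be independent indeterminates, and let $\mathbb F$
be the field that they generate over $\mathbb Q$. Node $j$ sends
$x_j(t,l)\in\mathbb F$ in each cell, and the outputs are
\begin{align}
y(t,l)&=\sum_jh_j(t)x_j(t,l)\quad(l\le b),\qquad
z(t,l)=\sum_jg_j(t)x_j(t,l)\quad(l\le a),\nonumber\\
y_i(t,\eta)&=\sum_{j:(i,j)\in\E,\ r_{ij}\ge\eta}
f_{ij}(t)\,x_j(t,r_{ij}+1-\eta)\quad(\eta\ge1).\label{layered}
\end{align}
We call $(i,t,\eta)$ a \emph{port}. In a linear scheme, each node holds its
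own message symbols and jamming symbols. Its inputs are linear in these and
in its earlier observations. Let $v$ and $u$ collect all message and all
jamming symbols. The scheme is \emph{perfect} if
\begin{itemize}
\item[(P1)] $v$ is a linear function of $y$, and
\item[(P2)] $z=\mathbf G(u+\mathbf Av)$ for some matrices $\mathbf G,\mathbf A$.
\end{itemize}

\begin{lemma}\label{L3}
Let $d\in\D$ be rational, and let $n_0\ge T^2$ be an integer for which all
$n_0d_k$ are integers. For every $n_1\ge1$ there is a perfect scheme of length
$n=(n_1+1)n_0$ in which user $k$ has $n_1n_0d_k$ message symbols.
\end{lemma}

\begin{IEEEproof}
Call a cell \emph{open} if $l\le\min\{a,b\}$ and \emph{hidden} if $a<l\le b$.
If $d_\Sigma\le b-a$, the users put their symbols in distinct hidden cells,
and we are done. Assume $d_\Sigma>b-a$. Put
\[
\sigma=b-d_\Sigma,\quad B'=B-(a-b)^{+},\quad C=(T-1)\sigma+B',\quad
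\gamma_k=(m_k-a)^{+}.
\]
The bracket in (\ref{region}) equals $C+\gamma_k$. Divide time into $n_1+1$
frames of length $n_0$. The next three steps are carried out for each of the
first $n_1$ frames.

\textbf{Code Construction:}

\emph{Step 1: hidden cells.} We choose for each user a set $I_k$ of hidden
cells of the frame, such that
\begin{itemize}
\item[(i)] $n_0(d_k-C)\le|I_k|\le n_0d_k$;
\item[(ii)] among the users of a hidden cell $(t,l)$, at most one has $L_k<l$;
\item[(iii)] every hidden cell is used.
\end{itemize}
If $a\ge b$ there are no hidden cells, and (\ref{region}) with $S=\{k\}$
gives (i). Let $a<b$, and put $\delta_k=(d_k-C-\gamma_k)^{+}$. For each set $S$
of users with $\delta_k>0$, (\ref{region}) says that
$\sum_{k\in S}\delta_k\le b-\min_{k\in S}m_k$. By Hall's theorem, we can give
the users disjoint sets of $n_0\delta_k$ cells with $m_k<l\le b$. Enlarge the
set of user $k$ to size $n_0(d_k-C)^{+}$, using the $n_0\gamma_k$ cells with
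$a<l\le m_k$. Then (i) and (ii) hold.

Suppose that a hidden cell is unused. If $|I_k|<n_0d_k$ for some $k$, add the
cell to $I_k$. Otherwise $\sum_k|I_k|=n_0d_\Sigma>n_0(b-a)$, so some cell is
shared, and we move one of its users to the unused cell. Both operations
preserve (i) and (ii) and increase the number of used cells. Repeating them
gives (iii).

\emph{Step 2: seeds.} User $k$ has a message symbol, called a \emph{message
seed}, for each cell of $I_k$. Node $j$ has a jamming symbol, called a
\emph{jamming seed}, for each cell of the frame with $b<l\le L_j$.

The \emph{owner} of a hidden cell is its lowest-numbered user. In a cell with
$b<l\le a$, every node has a jamming seed, and the owner is node $1$. Other
cells have no owner. A seed is \emph{forwarded} unless it belongs to the
owner of its cell. There are $n_0B'$ forwarded jamming seeds and
$\sum_k|I_k|-n_0(b-a)^{+}$ forwarded message seeds.

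By (ii), the ordering of the nodes and (\ref{Lr}), a forwarded seed of node
$j$ in cell $(t,l)$ satisfies $l\le r_j$. We assign it the port
$(i(j),t,r_j+1-l)$. At most one seed of each node is assigned to a given port.

\emph{Step 3: groups.} Create $n_0\sigma$ \emph{alignment groups}. Every node
has one further jamming symbol for each of them. A \emph{cover} for user $k$
is either such a symbol of a node $j\ne k$, or a forwarded jamming seed of any
node. User $k$ has $n_0C$ covers. By (i), it can choose $n_0d_k-|I_k|$ of them,
and it has one \emph{covered} message symbol for each. Different users may
choose the same cover. User $k$ now has $n_0d_k$ message symbols.

Each port that has been assigned a seed is also called a group. Every group
gets a list of rational functions of variables $\lambda_1,\dots,\lambda_T$.
\begin{itemize}
\item The list of an alignment group contains $1$. It contains
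$\lambda_j/\lambda_k$ whenever user $k$ chose the symbol of node $j$ in this
group.
\item The list of a port of node $i$ contains $(\lambda_i-\lambda_j)/\lambda_k$
whenever user $k$ chose a jamming seed of node $j$ assigned to this port. It
contains $(\lambda_k-\lambda_i)/\lambda_k$ whenever a message seed of user $k$
is assigned to this port.
\end{itemize}
Each list is linearly independent over $\mathbb Q$. For an alignment group,
the entries are distinct monomials. For a port, they are, up to sign, distinct
members of the family $(\lambda_i-\lambda_j)/\lambda_k$ with $j\ne i$ and $k$
arbitrary. In a vanishing combination of this family, the monomial
$\lambda_j/\lambda_k$ forces the coefficient of $(j,k)$ to vanish when $j\ne k$.
The remaining functions $\lambda_i/\lambda_j-1$ are independent.

Each list has at most $T^2\le n_0$ entries, and the total length of the lists is
\[
n_0\sigma+\sum_k(n_0d_k-|I_k|)+\sum_k|I_k|-n_0(b-a)^{+}=n_0\min\{a,b\}.
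\]
This is the number of open cells in a frame. Enumerate the open cells of the
\emph{next} frame layer by layer, in order of time within each layer. Give each
group $\Gamma$ a run of consecutive cells, one for each entry of its list.
Different groups get disjoint runs, and the cells of one run have distinct
times. Let $\one_\Gamma$ be the indicator vector of the run, and $\one_{t,l}$
that of the cell $(t,l)$.

\textbf{Encoding:}

For each port group $\Gamma=(i,t,\eta)$, node $i$ adds
$y_i(t,\eta)\one_\Gamma$ to its input. This is strictly causal. The rest of
the input of node $j$ is a vector $s_j$ that depends only on its own symbols.
By linearity,
\[
y=\sum_jH_js_j,\qquad z=\sum_jG_js_j .
\]
Let $\Pi_b$ and $\Pi_a$ keep the layers $l\le b$ and $l\le a$. Let $h_j$ and
$g_j$ act by multiplication by $h_j(t)$ and $g_j(t)$. Then $H_j-h_j\Pi_b$ and
$G_j-g_j\Pi_a$ are strictly causal. Hence $H_j$ is invertible on vectors
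supported on layers $l\le b$, and $G_j$ is invertible on vectors supported on
layers $l\le a$. The inverses are finite geometric series, so their entries
are polynomials in the $f_{ij}(t)$ over $\mathbb Q(h,g)$.

Each symbol is sent along a vector $s$, chosen as follows.
\begin{enumerate}
\item For the symbol of node $j$ in an alignment group $\Gamma$, $s$ is
supported on $l\le b$ and $H_js=\one_\Gamma$.
\item For a jamming seed of node $j$ in $(t,l)$, $s-\one_{t,l}$ is supported on
layers at most $b$, and $H_js=0$.
\item For a message seed of user $k$ in $(t,l)$, $s-\one_{t,l}$ is supported on
layers at most $a$, and $G_ks=0$.
\item For a covered symbol of user $k$, $s$ is supported on $l\le a$ and
$G_ks=\zeta$. If the cover is sent by node $j$ along $s'$, then
$\zeta=G_js'$, with one exception. If the cover is a seed in $(t,l)$ with
$l\le a$, then $\zeta=G_js'-(g_j(t)/g_1(t))G_1s''$, where $s''$ is the vector
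of the seed of node $1$ in that cell.
\end{enumerate}

\textbf{Equivocation Analysis:}

A message seed does not reach the wiretapper. A covered symbol arrives along
$\zeta$, which is a combination of the directions of jamming symbols. This
proves (P2).

\textbf{Decoding:}

At the receiver, all jamming lies in the span of the vectors $\one_\Gamma$ of
the alignment groups. Let $\mathbf M$ be the matrix whose columns are these
vectors and the vectors $H_ks$ of all message symbols. For (P1), it suffices
to show that $\mathbf M$ has full column rank. Its entries are polynomials in
the $f_{ij}(t)$, so it suffices to show this after one substitution for those
variables.

With a new indeterminate $\epsilon$, put $\epsilon_j=\epsilon^{2T-j}$.
Substitute $f_{i(j)j}(t)=\epsilon_j$, and set all other $f_{ij}(t)$ to zero. A
signal that is forwarded twice acquires a factor $O(\epsilon^{2T})$. Thus,
with $i=i(j)$,
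\begin{equation}\label{expand}
H_j=h_j\Pi_b+\epsilon_jh_i\Pi_bF_j+O(\epsilon^{2T}),\qquad
G_j=g_j\Pi_a+\epsilon_jg_i\Pi_aF_j+O(\epsilon^{2T}).
\end{equation}
Here $F_j\one_{t,l}=\one_\Gamma$ if $\Gamma=(i,t,r_j+1-l)$ is a group, and
$F_j\one_{t,l}=0$ otherwise. The middle terms are absent if $r_j=0$. From now
on, $\lambda_j$ acts by multiplication by $\lambda_j(t)=g_j(t)/h_j(t)$. There
are three kinds of message columns.

\emph{(a) The cover is the symbol of node $j$ in an alignment group $\Gamma$.}
Then $\zeta=\lambda_j\one_\Gamma+O(\epsilon)$, and the column is
$(\lambda_j/\lambda_k)\one_\Gamma+O(\epsilon)$.

\emph{(b) The cover is a jamming seed of node $j$ in $(t,l)$, with port
$\Gamma$ at node $i$.} By (\ref{expand}),
\begin{align*}
s'&=\one_{t,l}-\epsilon_j(h_i/h_j)\one_\Gamma+O(\epsilon^{2T}),\\
G_js'&=g_j\Pi_a\one_{t,l}
+\epsilon_jh_i(\lambda_i-\lambda_j)\one_\Gamma+O(\epsilon^{2T}).
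\end{align*}
If $l>a$, the first term of $G_js'$ is zero. If $l\le a$, it is cancelled in
$\zeta$ at the cost of an error $O(\epsilon_1)$. In that case $j>1$, so
$\epsilon_1/\epsilon_j=O(\epsilon)$. In both cases, the column divided by
$\epsilon_j$ is
\[
h_i\,\frac{\lambda_i-\lambda_j}{\lambda_k}\,\one_\Gamma+O(\epsilon).
\]

\emph{(c) A message seed of user $k$ in $(t,l)$.} If $k$ is the owner, the
column is $h_k(t)\one_{t,l}+O(\epsilon_k)$. Otherwise, let $\Gamma$ be the port
of the seed, at node $i$. Then
$s=\one_{t,l}-\epsilon_k(g_i/g_k)\one_\Gamma+O(\epsilon^{2T})$, and the column is
\[
h_k(t)\one_{t,l}+\epsilon_kh_i\,\frac{\lambda_k-\lambda_i}{\lambda_k}\,
\one_\Gamma+O(\epsilon^{2T}).
\]
Let $o<k$ be the owner. Subtract $h_k(t)/h_o(t)$ times the owner's column, and
divide by $\epsilon_k$. Since $\epsilon_o/\epsilon_k=O(\epsilon)$, the result is
$h_i((\lambda_k-\lambda_i)/\lambda_k)\one_\Gamma+O(\epsilon)$.

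After these column operations, set $\epsilon=0$. Apart from zero rows, the
resulting matrix is block diagonal. Each hidden cell of the first $n_1$ frames
gives a nonzero $1\times1$ block. A group with list $\psi_1,\dots,\psi_q$,
whose cells have times $t_1,\dots,t_q$, gives the block
$[\psi_\beta(\lambda(t_\alpha))]_{\alpha,\beta}$, up to nonzero row factors.
The $\psi_\beta$ are linearly independent, and the variables
$\lambda_j(t_\alpha)$ are algebraically independent. Expansion along a row and
induction on $q$ show that this block is nonsingular. Hence $\mathbf M$ has
full column rank.
\end{IEEEproof}

\subsection{Simulation on the Gaussian channel}

Fix a scheme from Lemma \ref{L3} and an integer $\nu$. Put $M=(\nu+1)^D$, and
choose a prime $p$ with $\frac12Q^{1/(M+2)}\le p\le Q^{1/(M+2)}$. In what
follows $Q\to\infty$, and constants may depend on everything except $Q$.

\textbf{Code-book Construction:}

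Let $\Psi$ be a nonzero integer polynomial that is a common denominator of the
coefficients of the scheme and of the matrices in (P1) and (P2). Any values of
the gains in $\mathbb F_p$ with $\Psi\ne0$ give a perfect scheme over
$\mathbb F_p$. If its symbols are independent and uniform, then $z$ is
independent of $v$, by (P2).

For each time $t$ and each gain index $\mu\le D$, choose integers
$\vartheta_\mu(t,1),\dots,\vartheta_\mu(t,\nu)$ that satisfy two conditions.
They are distinct for fixed $(\mu,t)$. Also, for each
$\alpha\in\{1,\dots,\nu\}^D$, the polynomial $\Psi$ is nonzero at the gains
$(\vartheta_\mu(t,\alpha_\mu))_{\mu,t}$. These conditions ask that finitely
many nonzero polynomials do not vanish, so they can be met. They then hold
modulo every large $p$.

We run $\nu^D$ copies of the scheme over $\mathbb F_p$ in parallel, with
independent uniform symbols. Copy $\alpha$ uses the gains just described. Let
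$V_k$ collect the message symbols of user $k$ in all copies, and let
$V=V_{\K}$.

\textbf{Encoding:}

At time $t$, the gain vectors of the copies form a product grid in
$\mathbb F_p^D$. For each layer $l$, node $j$ interpolates its $\nu^D$ symbols
$x_j(t,l)$ on this grid. This gives a polynomial $\mathsf x_{j,l}$ of degree less
than $\nu$ in each variable, with coefficients in $\{0,\dots,p-1\}$. The node
sends
\[
X_j=\frac{\kappa}{p}\sum_{l=1}^{L}Q^{1-l}\,\mathsf x_{j,l}(\theta),
\]
where the constant $\kappa>0$ makes $|X_j|\le1/2$.

If $e>a$, node $1$ also adds $Q^{-a}\xi$, where $\xi$ is fresh and uniform on
$[-1/2,1/2]$. In this case $a\ge b$ and $a=L_1\ge r_1$, so the added term is
bounded at every legitimate terminal. In all cases $|X_j|\le1$.

\textbf{Decoding:}

Consider a terminal that hears node $j$ with exponent $\rho_j$ and gain
$\theta_{\mu(j)}$. Apart from Gaussian noise and a bounded remainder, it
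observes
\begin{equation}\label{obs}
\frac{\kappa}{p}\sum_{\eta\ge1}Q^{\eta}\,\mathsf y_\eta(\theta),\qquad
\mathsf y_\eta(\theta)=\sum_{j:\rho_j\ge\eta}
\theta_{\mu(j)}\,\mathsf x_{j,\rho_j+1-\eta}(\theta).
\end{equation}
Each $\mathsf y_\eta$ is an integer polynomial of degree at most $\nu$ in each
variable, with coefficients in $[0,Tp)$. Take two different tuples of such
polynomials, and let $\eta$ be the largest index at which they differ. By Lemma
\ref{L2} and $Q\ge p^{M+2}$, for large $Q$ their values in (\ref{obs}) differ by
at least
\[
\frac{\kappa}{p}Q^{\eta}\bigl(c(Tp)^{-M}-O(p/Q)\bigr)\ge c'p .
\]

Let $\mathcal G$ be the event that all Gaussian noise samples at legitimate
terminals in the $n$ channel uses have absolute value at most $\sqrt p$. Then
$\Pr(\mathcal G^c)=O(\exp(-p/2))$. On $\mathcal G$, for large $Q$,
nearest-point decoding recovers every $\mathsf y_\eta$. Reducing $\mathsf y_\eta$
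modulo $p$ and evaluating it on the grid gives exactly the outputs
(\ref{layered}) of all copies. By induction on $t$, the copies run without
error on $\mathcal G$. By (P1) and Fano's inequality,
\begin{equation}\label{main}
I(V_k;Y^n)\ge\nu^Dn_1n_0d_k\log p-O(1).
\end{equation}

\textbf{Equivocation Analysis:}

The scaled output $Q^{a-e}Z$ has the form (\ref{obs}) with $\rho_j=a$, plus a
bounded remainder and a noise term. Let $\mathsf z$ collect its $na$
polynomials. The noise term is $N_Z$ if $e=a$, and $g_1\xi+Q^{a-e}N_Z$ if
$e>a$. Its variance is bounded above, and its differential entropy is bounded
below.

The event $\mathcal G$ is independent of the symbols and of this noise. On
$\mathcal G$, both $\mathsf z$ and the remainder are functions of the symbols.
Therefore $I(V;Z^n|\mathsf z,\mathcal G)=O(1)$.

By (P2), on $\mathcal G$ the values of $\mathsf z$ on the grids, modulo $p$, are
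independent of $V$. Evaluation on a grid is a surjective linear map from
$\mathbb F_p^{M}$ to $\mathbb F_p^{\nu^D}$. So these values leave at most
$T^Mp^{M-\nu^D}$ possibilities for each polynomial. It follows that
\begin{equation}\label{leak}
I(V;Z^n)\le I(V;Z^n|\mathcal G)+\Pr(\mathcal G^c)H(V)
\le na(M-\nu^D)\log p+O(1).
\end{equation}

Repeat this block of $n$ channel uses with fresh jamming symbols. This defines
a memoryless channel from the $V_k$ to $(Y^n,Z^n)$. By Lemma \ref{L1},
(\ref{main}) and (\ref{leak}), the users simultaneously achieve secure GDoF at
least
\[
\frac{1}{M+2}\Bigl(\nu^D\frac{n_1}{n_1+1}\,d_k-a(M-\nu^D)\Bigr)^{+}.
\]
This tends to $d_k$ as $n_1,\nu\to\infty$, which proves Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2}}\label{appB}

Overhearing makes the inputs dependent, and a node may use its own receiver
noise as a jamming signal. We deal with both by writing each Gaussian
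observation exactly as an integer index combined with randomness local to the
listener. Below, $c$ denotes constants that depend only on $T$ and the gains,
and $n$ is large.

\textbf{An equivalent channel:}

We use the layered coupling of \cite{Wi}. Let $\Delta$ be twice the length of a
standard normal vector in $\mathbb R^3$. Let $U$ be independent of $\Delta$ and
uniform on $[0,1)$. For real $s$, put
\[
\Xi=\lfloor s/\Delta-U+1/2\rfloor .
\]
Given $\Delta$, the error $\Delta(\Xi+U)-s$ is uniform on
$[-\Delta/2,\Delta/2]$. A coordinate of a uniform point on the unit sphere of
$\mathbb R^3$ is uniform on $[-1,1]$. So the error is exactly $\mathcal N(0,1)$,
for every $s$. Also $E[1/\Delta]<\infty$.

Generate each $Y_i(t)$ as $\Delta_i(t)(\Xi_i(t)+U_i(t))$, where $s$ is the
noiseless signal at node $i$ and the pairs $(\Delta_i(t),U_i(t))$ are
independent. The joint law of messages, inputs and outputs is unchanged. Let
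$\Theta_i=(\Omega_i,\Delta_i^n,U_i^n)$. All $W_i$ and $\Theta_i$ are independent,
and together they determine all inputs. Moreover, $X_i(t)$ is a function of
$(W_i,\Theta_i,\Xi_i^{t-1})$.

Fix $S$. Put $m=\min_{k\in S}m_k\le b$ and $\ell_j=\max\{a,r_j,m\}$. By
(\ref{params}),
\begin{equation}\label{ell}
(\ell_j-b)^{+}=(r_j-b)^{+}\ \text{ for all }j,\qquad
\ell_k=m_k+(r_k-b)^{+}\ \text{ for }k\in S .
\end{equation}
Define
\[
A_j(t)=\lfloor Q^{\ell_j}X_j(t)\rfloor,\quad
\bar Y(t)=\Bigl\lfloor Q^b\sum_jh_jX_j(t)\Bigr\rfloor,\quad
\bar Z(t)=\Bigl\lfloor Q^a\sum_jg_jX_j(t)\Bigr\rfloor .
\]
Let $A,\bar Y,\bar Z$ be the whole collections. Their entropies are finite by
the power constraints.

The next lemma says that strictly causal partners cannot mask a node from an
observer who knows their messages and their local randomness.

\begin{lemma}\label{L4}
For every node $j$,
\begin{align}
H(A|\bar Y,W_{-j},\Theta_{-j})&\le n(\ell_j-b)^{+}\log Q+cn,\label{maskY}\\
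H(A|\bar Z,W_{-j},\Theta_{-j})&\le n(\ell_j-a)\log Q+cn.\label{maskZ}
\end{align}
\end{lemma}
\begin{IEEEproof}
For (\ref{maskY}), we bound the conditional entropy of $(A,\Xi_{-j}^n)$ by the
chain rule in time. At time $t$, the conditioning and $\Xi_{-j}^{t-1}$ determine
$X_i(t)$ for all $i\ne j$. Then $\bar Y(t)$ confines $X_j(t)$ to an interval of
length $Q^{-b}/|h_j|$. So $A_j(t)$ has at most $2+Q^{\ell_j-b}/|h_j|$ possible
values.

Now let $A_j(t)$ be given too. If $i\ne j$ does not hear $j$, then $\Xi_i(t)$ is
determined. If it does, then $r_{ij}\le\ell_j$, and its noiseless signal lies in a
known interval of length at most $|f_{ij}|$. So $\Xi_i(t)$ has at most
$2+|f_{ij}|/\Delta_i(t)$ possible values. The logarithm of this number has
bounded expectation. Summing over $i$ and $t$ proves (\ref{maskY}). The proof of
(\ref{maskZ}) is the same, with $(a,g_j)$ in place of $(b,h_j)$.
\end{IEEEproof}

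\textbf{Reliability:}

The power constraints give $H(\bar Y)\le nb\log Q+cn$. The difference
$Y(t)-\bar Y(t)$ has second moment at most $2$, and $N_Y^n$ is independent of
$(W,\Theta)$. So $I(W;Y^n|\bar Y)\le n/2$. By Fano's inequality,
$nR_\Sigma\le I(W;\bar Y)+cn$. This gives $R_\Sigma\le b\log Q+c$, and also
\[
H(\bar Y|W)\le n(b\log Q-R_\Sigma)+cn .
\]
Put $J_j=H(A|W,\Theta_{-j})$. By (\ref{maskY}) and (\ref{ell}),
\begin{equation}\label{J}
J_j\le H(\bar Y|W)+H(A|\bar Y,W_{-j},\Theta_{-j})
\le n\bigl[b\log Q-R_\Sigma+(r_j-b)^{+}\log Q+c\bigr].
\end{equation}

\textbf{Secrecy:}

Since $a\le e$, the wiretapper can scale $Z$ and add noise to obtain
$Z'=Q^a\sum_jg_jX_j+N'$, with $N'\sim\mathcal N(0,1)$. The integer
$\bar Z(t)-\lfloor Z'(t)\rfloor$ has bounded second moment, and hence bounded
entropy. Therefore $I(W;\bar Z)\le I(W;Z^n)+cn$, and by secrecy this is at most
$cn$ for a larger $c$. Also $H(\bar Z|A)\le cn$, because $\ell_j\ge a$ for all
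$j$. Thus
\begin{align}
H(\bar Z)&\le H(A|W)+cn\overset{(1)}{=}I(A;\Theta|W)+cn\nonumber\\
&\overset{(2)}{\le}\sum_jI(A;\Theta_j|W,\Theta_{-j})+cn=\sum_jJ_j+cn,\label{HZ}
\end{align}
where (1) holds because $A$ is a function of $(W,\Theta)$, and (2) follows from
the chain rule and the independence of the $\Theta_j$.

For $k\in S$, independence, (\ref{maskZ}) and (\ref{HZ}) give
\begin{align*}
I(W_k;A|W_{-k})&\le I(W_k;A|W_{-k},\Theta_{-k})=H(A|W_{-k},\Theta_{-k})-J_k\\
&\le H(\bar Z)+n(\ell_k-a)\log Q-J_k+cn\\
&\le\sum_{j\ne k}J_j+n(\ell_k-a)\log Q+cn .
\end{align*}
Inserting (\ref{J}) and (\ref{ell}), we obtain
\begin{equation}\label{Mk}
I(W_k;A|W_{-k})\le n\bigl[(T-1)(b\log Q-R_\Sigma)+(B+m_k-a)\log Q+c\bigr].
\end{equation}

\textbf{Combining the bounds:}

Since $\ell_j\ge m$ for all $j$, the collection $A$ determines $Y(t)$ up to mean
square error $cQ^{2(b-m)}$. Hence
\[
I(W_S;Y^n|A,W_{\K\setminus S})\le h(Y^n|A)-h(N_Y^n)\le n(b-m)\log Q+cn .
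\]
By Fano's inequality and the independence of the messages,
\begin{align*}
nR(S)&\le I(W_S;A|W_{\K\setminus S})+I(W_S;Y^n|A,W_{\K\setminus S})+cn\\
&\le\sum_{k\in S}I(W_k;A|W_{-k})+n(b-m)\log Q+cn .
\end{align*}
With (\ref{Mk}), this is (\ref{outer}), and Theorem \ref{T2} follows.

\section{Proof of Theorem \ref{T5}}\label{appC}

Here $T=3$, $a=m_k=1$ and $B=0$. Theorem \ref{T2} gives
$R_k\le2(\log Q-R_\Sigma)+c$, which is the required outer bound. It also shows
that we may assume $P$ to be large. By time sharing and symmetry, it remains to
achieve $(\frac25,\frac25)\log Q$ and $(\frac23,0)\log Q$ within a constant.

\textbf{Encoding:}

Use blocks of five channel uses. Identify a block with a power series modulo
$\omega^5$, so that multiplication by $\omega$ is a delay. The users send
$X_k=s_k$, and the relay sends $X_3=s_3+\omega Y_3/Q$. The effective gains at the
receiver and at the wiretapper are
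\[
H_k=h_k+h_3f_k\omega,\quad G_k=g_k+g_3f_k\omega\quad(k=1,2),\qquad
H_3=h_3,\quad G_3=g_3 .
\]
All are invertible modulo $\omega^5$. Put $\Lambda_j=G_j/H_j$. Take independent
$\mathcal N(0,1)$ jamming symbols $u_1,u_2,u_3$ and message symbols $v_{kj}$, where
$k\in\{1,2\}$ and $j\in\{1,2,3\}\setminus\{k\}$. Set
\[
s_k=\kappa\Bigl(\frac{u_k}{H_k}+\sum_{j\ne k}\frac{\Lambda_j}{G_k}v_{kj}\Bigr)
\quad(k=1,2),\qquad s_3=\kappa\frac{u_3}{h_3}.
\]
For a small constant $\kappa$ and large $P$, all inputs have variance at most
$1/10$. Up to noise that has bounded variance and is independent of the symbols,
\[
Y=\kappa Q\Bigl(u_1+u_2+u_3+\sum_{k}\sum_{j\ne k}
\frac{\Lambda_j}{\Lambda_k}v_{kj}\Bigr),\qquad
Q^{1-e}Z=\kappa Q\sum_j\Lambda_j\Bigl(u_j+\sum_{k\ne j}v_{kj}\Bigr).
\]

\textbf{Decoding:}

The five directions at the receiver are, up to nonzero constants,
\[
1,\quad\frac{H_1}{G_1},\quad\frac{H_2}{G_2},\quad
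\frac{H_1G_2}{G_1H_2},\quad\frac{H_2G_1}{G_2H_1}.
\]
Since the numbers (\ref{distinct}) are distinct, so are the roots of
$H_1,H_2,G_1,G_2$. In a vanishing combination, the poles at the roots of $H_2$
and $H_1$ eliminate the last two functions. The poles at the roots of $G_1$ and
$G_2$ then eliminate the second and third. So the five functions are linearly
independent.

Over the common denominator $H_1H_2G_1G_2$, their numerators have degree at most
four. Hence they remain independent modulo $\omega^5$. The receiver inverts a
fixed $5\times5$ matrix and estimates each $v_{kj}$ with mean square error
$O(1/P)$. With $V_k=(v_{kj})_{j\ne k}$, this gives
$I(V_k;Y^5)\ge2\log Q-O(1)$.

\textbf{Equivocation Analysis:}

The wiretapper's output depends on the symbols only through the sums
$u_1+v_{21}$, $u_2+v_{12}$ and $u_3+v_{13}+v_{23}$. Therefore
$I(V_1,V_2;Z^5)\le\frac12\log(2\cdot2\cdot3)$. Lemma \ref{L1} gives
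$R_1=R_2=\frac25\log Q-O(1)$. By Markov's inequality and the slack in the
variances, its codebooks can be chosen to meet the power constraints.

For the other vertex, set $v_{21}=v_{23}=0$ and work modulo $\omega^3$. The three
remaining directions have the common denominator $G_1H_2$ and numerators of degree
at most two. The same argument gives $R_1=\frac23\log Q-O(1)$. This proves
Theorem \ref{T5}.

\end{document}
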